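# Computability-theoretic learning complexity from below: least unlearnable sets

Claude

*Autonomous unpublished manuscript*

Case and Kötzing showed that many learning criteria have an *epitomizer*: one learnable set that witnesses all their separations from robust criteria. This study proves a dual theorem, in which the witness depends only on the criterion to be beaten. Let $J$ be explanatory or behaviourally correct learning, by one learner or by a team of any fixed size, or let $J$ be explanatory learning with a finite or ordinal bound on mind changes. We exhibit one explicit set $\mathcal O_J$ that is not $J$-learnable and has the following property. Relative to all sufficiently strong oracles, *every* robust criterion that is analytically definable and relativizes uniformly either is contained in $J$ or learns $\mathcal O_J$. Thus all relativizing separations of such criteria from $J$ have a common witness, and $J$ has a least proper extension among them. For behaviourally correct learning, the witness is the problem of learning a decision procedure for a set that is enumerated in increasing order. We also show that neither the oracles nor the uniformity can be dropped.

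**Keywords: computability-theoretic learning; epitomizers; reducibilities; team learning; dichotomy theorems; inductive inference**

## 1. Introduction

The subject of this study is the structure of *un*learnability in computability-theoretic learning theory.

Turing's oracle machines make it possible to compare unsolvable problems, and the resulting degree structure is very complicated. Much of the complication disappears for problems whose definitions relativize uniformly. For example, Lachlan [1] showed that Post's problem has no uniformly degree-invariant solution. Results of this kind hold *on a cone*, that is, relative to every oracle that computes some fixed one. We will see that learning theory has a comparable rigidity.

In Gold's model [2], a learner receives the values $g(0),g(1),\dots$ of a computable function and responds with programs. It *Ex-learns* $g$ iff these converge to one program for $g$. It *Bc-learns* $g$ iff all but finitely many of them compute $g$ [3,4]. One may also bound the number of mind changes [4,5], or ask only that one member of a team succeed [6]. A large part of the theory consists of separations, each exhibiting a set of functions that is learnable under a criterion $I$ but not under a criterion $J$.

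Freivalds *et al.* [7] began the study of hardest learnable sets, and Jain *et al.* [8] characterized such sets for several criteria. Case & Kötzing [9] connected hardness with separations. Their *epitomizer* for $I$ is an $I$-learnable set that escapes every robust $J$ not containing $I$. It supplies a witness, but the witness changes with $I$, and one must still diagonalize against $J$. This suggests the opposite question.

> Given $J$, is there one set, with one proof of its unlearnability, that witnesses the separation from $J$ of every criterion not contained in $J$?

We call such a set a *co-epitomizer* of $J$. Our main result (theorem 3.6) provides co-epitomizers, on a cone, for Ex, for Bc, for every level of their team hierarchies, and for every level of the ordinal mind change hierarchy. The criterion $I$ ranges over all robust criteria that satisfy a definability condition and a uniformity condition. We call criteria satisfying these two conditions *natural*. Nothing else is assumed about how an $I$-learner works or what counts as success for it.

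The witness for Bc is a familiar one. A set enumerated in increasing order is decidable, but the usual proof needs to know whether the set is finite. Ask a learner, given such an enumeration procedure and the characteristic function of the set, to find a decision procedure. No Bc-learner can do this. On a cone, every natural robust criterion that learns *anything* beyond Bc can (corollary 7.2).

For each $J$ covered, the theorem has the following consequences on a cone.

(a) There is a least natural robust criterion not contained in $J$, and a least one properly containing $J$.

(b) There are no independent ways of exceeding $J$: any countably many natural robust criteria that are not contained in $J$ learn a common set outside $J$.

Pitt [10] proved, by an argument that relativizes, that Ex- and Bc-learning with probability $p\in(\frac1{n+1},\frac1n]$ have the power of teams of $n$ learners. Hence these probabilistic criteria are covered too. Not every natural robust criterion has a co-epitomizer (proposition 7.3), and the oracle-free version of the theorem is false (theorem 7.4).

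To our knowledge, no such dichotomy was previously known for learning criteria. The closest results lie elsewhere. Brattka [11] found a weakest discontinuous problem under determinacy. Solecki [12] found a two-element basis for the Baire class one functions that are not piecewise continuous on closed sets; see also [13,14]. His theorem is the nearest relative of our case of a single Ex-learner, although we need closures in a product space and relations in place of functions. We know of no counterpart for Bc or for teams. Cones have been used to express naturalness for many-one degrees [15] and for PAC learning [16]. Particular techniques are credited where they are used.

Section 2 contains preliminaries, and §3 the central definitions and the main theorem. In §4, we show that the sets $\mathcal O_J$ are unlearnable. Section 5 introduces a topological rank and builds learners from a bound on it. In §6, failure of that bound is turned into a copy of $\mathcal O_J$. Section 7 gives consequences and limitations.

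## 2. Mathematical preliminaries

### (*a*) *Notation and definitions*

Our references are [17] for computability, [18] for learning and [19] for topology.

For $g:\mathbb N\to\mathbb N$, let $g[t]$ be the string $g(0),\dots,g(t-1)$. On strings and functions, $\subseteq$ and $\subset$ denote the initial segment relation and its strict version. The function $g$ *tagged* with $e$ is
$$e*g=\lambda k.\langle e,g(k)\rangle .$$

An *oracle* is an element of $2^{\mathbb N}$. We write $\varphi^x$ for the standard programming system with oracle $x$, and $\mathcal R^x$ for the set of total $x$-computable functions. An *$A$-operator* is a Turing functional that has access to the oracle $A$ as well as to its input function.

A statement about $A$ holds *on a cone* iff, for some $Z$, it holds for all $A\ge_T Z$. The intersection of countably many cones contains a cone.

A *point* is a pair $(x,g)\in2^{\mathbb N}\times\mathbb N^{\mathbb N}$. For strings $\xi,\gamma$, the basic clopen set $[\xi,\gamma]$ consists of the points with $\xi\subset x$ and $\gamma\subset g$. Similarly, $[u]=\{y\in\mathbb N^{\mathbb N}\mid u\subset y\}$. The closure of $G$ is $\overline G$. A set is *analytic* iff it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, and so is the intersection of two analytic sets.

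### (*b*) *Learning in the limit*

A learner with oracle $x$ is a partial $x$-computable function $h$. Its conjectures on $g$ are $h(g[0]),h(g[1]),\dots$, read as $\varphi^x$-programs. It may also output '?', and by convention does so on no data. We define $\mathbf{Ex}$ and $\mathbf{Bc}$ as in §1.

The following criteria are called *standard*.

- $[1,n]\mathbf{Ex}$ and $[1,n]\mathbf{Bc}$, for $n\ge1$. A team of $n$ learners succeeds on $g$ iff some member Ex-learns, respectively Bc-learns, $g$. For $n=1$, these are $\mathbf{Ex}$ and $\mathbf{Bc}$.
- $\mathbf{Ex}_\alpha$, for a computable ordinal $\alpha$, with the ordinals $\le\alpha$ coded by a fixed computable well-order. After finitely many '?', the learner outputs pairs $(p,\beta)$ with $\beta\le\alpha$. Every change of pair must lower the *counter* $\beta$, and the final $p$ must compute $g$. Thus $\mathbf{Ex}_0$ is finite learning.

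By the usual delaying argument, learners for these criteria may be assumed total. An $\mathbf{Ex}_\alpha$-learner may be assumed to obey the counter rule on all inputs, since offending outputs can be ignored.

## 3. Concept definitions

We first fix the range of criteria under consideration, then define the sets $\mathcal O_J$ and state the main theorem.

**Definition 3.1.** A *criterion* $I$ assigns to each oracle $x$ and each $h\in\mathbb N$ a set $I^x(h)\subseteq\mathcal R^x$, thought of as the set learned by the $h$th learner or team. We write $I^x$ for the family of all subsets of these sets.

For $\mathcal S,\mathcal S'\subseteq\mathcal R^A$, let $\mathcal S\le^A\mathcal S'$ iff there are $A$-operators $\Theta,\hat\Theta$ such that
$$\forall g\in\mathcal S:\quad \Theta(g)\in\mathcal S'\ \text{ and }\ \hat\Theta(\Theta(g))=g .$$
We call $I$ *robust* iff each $I^A$ is closed downward under $\le^A$.

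By the Myhill–Shepherdson theorem [17], $\le^\emptyset$ is the reducibility $\le^{\mathfrak C_{\rm eff}}$ of [9], and our robustness relativizes the corresponding notion there.

**Definition 3.2.** A criterion $I$ is *natural* iff the following hold for every $h$.

(N1) The set $\{(x,g)\mid g\in I^x(h)\}$ is analytic.

(N2) For every $A$, some member of $I^A$ is $\le^A$-above
$$\mathcal U^A(h)=\{e*g\mid \varphi^A_e\text{ is an oracle }x\text{ and }g\in I^x(h)\}.$$

Intuitively, (N2) says that a program for an oracle is as useful to a learner as the oracle itself.

**Example 3.3.** All standard criteria are natural. So are finite, consistent, conservative, iterative and vacillatory learning, and learning with anomalies, when partial learners are admitted.

Indeed, their definitions are arithmetical, which gives (N1). For (N2), read $e$ off any datum, strip the tags and run $h$, answering its oracle queries with $\varphi^A_e$. Replace each conjecture $p$ by a $\varphi^A$-program for $e*\varphi^x_p$, using one-to-one s-m-n. This preserves both the mind changes and the arguments on which each conjecture is right.

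The standard criteria are also robust. Given a reduction $\Theta,\hat\Theta$ to a learnable set, feed the learner longer and longer initial segments of $\Theta(g)$, and replace each conjecture $p$ by a program for $\hat\Theta(\varphi^A_p)$.

**Definition 3.4.** A family of sets $\mathcal O^A\subseteq\mathcal R^A$ *co-epitomizes* $J$ iff $\mathcal O^A\notin J^A$ for all $A$ and, for every natural robust $I$, on a cone,
$$I^A\not\subseteq J^A\iff\mathcal O^A\in I^A .$$

Our co-epitomizers consist of the outcomes of priority constructions of a fixed shape.

**Definition 3.5.** Fix $n\ge1$. A *play* $\pi$ is an infinite sequence of moves, coded as numbers. It maintains a finite, initially empty set of *live positions*, each with a *level* in $\{1,\dots,n\}$. The *height* $r$ is the largest level of a live position, or $0$ if there is none. The move at stage $t$ is one of the following.

- *Pass.* Nothing changes.
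- *Open* a level $i\le\min(r+1,n)$. The position $t$ becomes live, with level $i$.
- *Close* or *strike* a live position $k$, of level $i$ say. The least live position of level $i$ dies, and so do all larger live positions. Either move is called an *action of level $i$*.

The *outcome* $f_\pi$ is the characteristic function of the set of positions that are struck.

Every play is a $[1,n]\mathbf{Bc}$-*play*. A $[1,n]\mathbf{Ex}$-*play* is one in which only level $r+1$ is ever opened. An $\mathbf{Ex}_\alpha$-*play* is an $\mathbf{Ex}$-play whose opening moves carry strictly decreasing *labels* $\le\alpha$. For standard $J$, let
$$\mathcal O_J^A=\{e*f_\pi\mid \pi=\varphi^A_e\text{ is a }J\text{-play}\}.$$

At every stage, the levels present are exactly $1,\dots,r$, and their least positions occur in this order. Hence an action of level $i$ leaves height $i-1$. In a $[1,n]\mathbf{Ex}$-play, each level has at most one live position.

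**Theorem 3.6 (Co-epitomization theorem).** *Let $J$ be standard. Then $\mathcal O^A_J\notin J^A$ for all $A$. For every natural criterion $I$, exactly one of the following holds.*

(a) *On a cone, $I^A\subseteq J^A$.*

(b) *On a cone, $\mathcal O_J^A\le^A\mathcal S$ for some $\mathcal S\in I^A$.*

*In particular, $\mathcal O_J$ co-epitomizes $J$.*

The dichotomy does not require $I$ to be robust. Its proof occupies §§4–6 and uses no determinacy.

## 4. Specific unlearnable sets

For a play $\pi$, let $L_t$ be the set of live positions just before move $t$, and $r_t$ the height at that time. Let $f_t$ be the characteristic function of the positions struck before stage $t$. We call $t$ *true* iff no member of $L_t$ is ever struck. If $t$ is true, then $f_\pi[t]=f_t[t]$.

**Lemma 4.1.** *Let $r=\liminf_t r_t$, and let $r_t\ge r$ for all $t\ge t_0$. Then every $t\ge t_0$ with $r_t=r$ is true. Consequently, there are infinitely many true stages, $f_\pi$ is uniformly computable from $\pi,r,t_0$, and $\mathcal O^A_J\subseteq\mathcal R^A$.*

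*Proof.* The members of such an $L_t$ have level at most $r$. Striking one would bring the height below $r$. ∎

The next proof descends from the marker arguments of Case & Smith [4] and Smith [6].

**Theorem 4.2.** *For standard $J$ and all $A$, $\mathcal O^A_J\notin J^A$.*

*Proof.* Given total learners, we describe a $J$-play $\pi$ that is $A$-computable uniformly in a parameter $e$. By the recursion theorem, we may take $\varphi^A_e=\pi$. Write $F=e*f_\pi$ and $F_t=e*f_t$, so that $F_t\to F$ pointwise. We show that $F$ is not learned.

*Case 1: $J$ is $[1,n]\mathbf{Ex}$ or $[1,n]\mathbf{Bc}$.* Let the team be $h_1,\dots,h_n$, and regard '?' as a program for the empty function. We maintain a permutation $a_1,\dots,a_n$ of $1,\dots,n$.

The play proceeds in rounds. For Bc, a round first opens the levels $1,\dots,n$ in order. For Ex, it first opens the missing levels in order. It ends with one further stage $t$.

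At that stage, consider each live $k$. Let $i$ be its level, and put $p=h_{a_i}(F_t[k])$. Call $k$ *ready* iff

(i) $\varphi^A_p(k)$ converges to $\langle e,0\rangle$ within $t$ steps; or

(ii) we are in the Ex case, and $h_{a_i}(F_t[l])\ne p$ for some $l$ with $k<l\le t$.

If no position is ready, pass. Otherwise, let $i$ be the least level of a ready position, and $k$ the least ready position of that level. Strike $k$ if (i) holds, and close it otherwise. Replace $a_i$ by the cyclically next member of $\{1,\dots,n\}\setminus\{a_1,\dots,a_{i-1}\}$, and list the remaining members in increasing order as $a_{i+1},\dots,a_n$.

For the verification, let $i$ be the least level with infinitely many actions, or $i=n+1$ if there is none. Consider only stages after the last action of a level below $i$. Then $a_1,\dots,a_{i-1}$ are fixed.

Suppose level $i$ acts at stage $t$, with $k$ and $p$ as above. The surviving positions have levels below $i$, so $t+1$ is true, and $p=h_{a_i}(F[k])$. If $k$ is struck, then $p$ is wrong for $F$ at $k$. If $k$ is closed, which happens only for Ex, then $h_{a_i}$ changes its mind on $F$ after $F[k]$. By the cycling, every learner other than $h_{a_1},\dots,h_{a_{i-1}}$ is treated in this way for infinitely many $k$. All these learners fail.

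Now let $j<i$. For Ex, one position of level $j$ stays live forever. For Bc, infinitely many do. This is clear if $i=n+1$. Otherwise, the position of level $j$ opened in the round after an action of level $i$ precedes all later live positions of level at least $i$, so it never dies.

Let $k$ be such a permanent position, and put $p=h_{a_j}(F[k])$. We have $F(k)=\langle e,0\rangle$. If $\varphi^A_p(k)=F(k)$, then $k$ would be ready in all late rounds, causing an action of level at most $j$. In the Ex case, the same would happen if $h_{a_j}$ changed its mind on $F$ after $F[k]$. Thus $h_{a_j}$ converges to a wrong program in the Ex case, and is wrong infinitely often in the Bc case.

*Case 2: $J=\mathbf{Ex}_\alpha$.* Let $h$ be the learner. At stage $t$, pass if $h(F_t[t])={?}$. Otherwise, let $h(F_t[t])=(p,\beta)$ and proceed as follows.

- If nothing is live and $\beta$ is below all earlier labels, open with label $\beta$.
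- If $k$ is live and $\beta$ is below its label, close $k$.
- If $k$ is live, $\beta$ equals its label, and $\varphi^A_p(k)$ converges to $\langle e,0\rangle$ within $t$ steps, strike $k$.
- In all other cases, pass.

If nothing is ever opened, $h$ makes no conjecture on $F$. Otherwise, there is a last opened position $k$. Let $h(F[k])=(p,\beta)$, so that $\beta$ is the label of $k$.

The position $k$ is never closed, since a further opening would follow. Also, the counter of $h$ on $F$ never falls below $\beta$, since that would cause a closing or a further opening. Hence $p$ is the final conjecture. But $k$ is struck iff $\varphi^A_p(k)=\langle e,0\rangle$, so $p$ is wrong at $k$. ∎

**Proposition 4.3.** *Relative to every oracle,*
$$\mathcal O_{[1,n]\mathbf{Ex}}\in\mathbf{Bc}\qquad\text{and}\qquad\mathcal O_{[1,n]\mathbf{Ex}}\subseteq\mathcal O_{[1,n]\mathbf{Bc}}\in[1,n+1]\mathbf{Ex}.$$

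*Proof.* A learner obtains $\pi$ from the tag. For the first claim, conjecture a program that repeats the data seen and, on any other argument $k$, runs $\pi$ past stage $k$ until $k$ is not live. The program then reports whether $k$ was struck. It can fail only on unseen positions that stay live forever, and at most $n$ positions stay live forever.

For the second claim, use one learner for each $r\in\{0,\dots,n\}$. On $t$ data, it takes the least $t_0\le t+1$ such that $r_s\ge r$ whenever $t_0\le s\le t$, and conjectures the program of lemma 4.1. The learner with $r=\liminf_t r_t$ succeeds. ∎

Let $\mathcal{I}nc^A$ consist of the functions $e*\chi_W$ such that $\varphi^A_e$ is strictly increasing, its domain is a finite or infinite initial segment of $\mathbb N$, and $W$ is its range.

**Proposition 4.4.** *$\mathcal O^A_{\mathbf{Bc}}$ and $\mathcal Inc^A$ are $\le^A$-equivalent.*

*Proof.* With one level, a strike kills all live positions, so positions are struck in increasing order. A one-to-one change of tags therefore reduces $\mathcal O^A_{\mathbf{Bc}}$ to $\mathcal Inc^A$.

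Conversely, given $e$, play in rounds. Round $i$ starts with $w=\varphi^A_e(i-1)$ known, where $w=-1$ for $i=0$. It opens positions standing for $w+1,w+2,\dots$ until $\varphi^A_e(i)$ has converged and its value has received a position. That position is struck, and the next round begins.

A position is struck iff it stands for the least member of $W$ above the current $w$. So $\chi_W$ computes the outcome.

To decide $v\in W$ from the outcome, run the play until one of two things happens. If $v\le w$, the answer is known. If $v$ has a position in the current round, and the outcome vanishes on this and all earlier positions of the round, then $v\notin W$. One of these must occur, since $w$ grows with each round and an infinite round has no strike. Both computations are uniform in $e$, and the tags can again be changed in a one-to-one way. ∎

## 5. Connection to topology

We now treat the oracle as a coordinate. A set $S$ of points is *$J$-learnable with advice* iff there are an oracle $Z$ and an index $h$ such that $g\in J^{Z\oplus x}(h)$ for all $(x,g)\in S$.

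**Definition 5.1.** Let $G$ be a set of points. A number $d$ is a *$G$-fork* of $(x,g)$ iff, for every $t$, there is $(x',g')\in G$ with
$$x'[t]=x[t],\qquad g'[d]=g[d],\qquad g'(d)\ne g(d).$$

Intuitively, a predictor that knows $G$ and $g[d]$ cannot exclude all wrong values for $g(d)$, however much of $x$ it reads. For fixed $G$ and $d$, the points having $d$ as a $G$-fork form a closed set, since the condition for each $t$ is clopen.

The *table* of $G$ records, for each $(\xi,\sigma)$, whether $G\cap[\xi,\sigma]$ is empty. If this set is non-empty and all its points $(x',g')$ have the same value $g'(|\sigma|)$, the table also records that value.

Let $q(G,\sigma)$ be the following program, which uses $x$ and the table. It starts with the string $\sigma$. To extend its current string $\tau$, it searches for a $t$ such that a value is recorded at $(x[t],\tau)$, and appends that value. The passage from predictors to Bc-learners by such programs goes back to Podnieks [20].

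**Lemma 5.2.** *If $(x,g)\in\overline G$ has no $G$-fork $d\ge l$, then $q(G,g[l])$ computes $g$.*

*Proof.* Let $d\ge l$. Since $G$ meets $[x[t],g[d+1]]$ for every $t$, no value other than $g(d)$ can be recorded at $(x[t],g[d])$. Since $d$ is not a fork, $g(d)$ is recorded there for some $t$. ∎

**Definition 5.3.** Let
$$\partial_{\rm Ex}G=\{z\in\overline G\mid z\text{ has a }G\text{-fork}\},$$
$$\partial_{\rm Bc}G=\{z\in\overline G\mid z\text{ has infinitely many }G\text{-forks}\}.$$
Both sets are Borel, whatever $G$ is. Let $\partial$ be either operation. A set has *rank $\le0$* iff it is empty. A set $T$ has *rank $\le m+1$* iff it is covered by countably many sets $G$ for which $T\cap\partial G$ has rank $\le m$. 'Rank $>m$' is the negation of 'rank $\le m$'.

**Proposition 5.4.** *If $S$ has rank $\le n$ for $\partial_{\rm Ex}$, then $S$ is $[1,n]\mathbf{Ex}$-learnable with advice. The same holds with Bc in place of Ex.*

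*Proof.* We construct teams of total learners by induction on $n$, starting with the empty team for the empty set.

Let $S\subseteq\bigcup_jG_j$, where each $S\cap\partial G_j$ has rank $\le n-1$. The advice $Z$ codes the tables of the $G_j$, together with the advice and the teams obtained inductively for the sets $S\cap\partial G_j$.

On $g[t]$, let $j_t$ be the least $j\le t$ such that $G_j$ meets $[x[t],g[t]]$, or $t$ if there is none. The first learner conjectures $q(G_{j_t},g[0])$ in the Ex case and $q(G_{j_t},g[t])$ in the Bc case. The other $n-1$ learners copy the current conjectures of the team for $S\cap\partial G_{j_t}$, translated into $\varphi^{Z\oplus x}$-programs.

For $(x,g)\in S$, the numbers $j_t$ converge to the least $j$ with $(x,g)\in\overline{G_j}$. If $(x,g)\notin\partial G_j$, the first learner succeeds by lemma 5.2. Otherwise, one of the others succeeds by induction. ∎

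For mind changes, we use a derivative, in the tradition of [21,22]. Call $T$ *fork-free* iff no point of $T$ has a $T$-fork. Subsets of fork-free sets are fork-free. Given $S$, let $D_0=S$, take intersections at limit ordinals, and put
$$D_{\beta+1}=\{z\in D_\beta\mid\text{no neighbourhood }V\text{ of }z\text{ makes }D_\beta\cap V\text{ fork-free}\}.$$

**Proposition 5.5.** *If $D_{\alpha+1}=\emptyset$, then $S$ is $\mathbf{Ex}_\alpha$-learnable with advice.*

*Proof.* The advice codes the tables of the sets $D_\beta\cap[\xi,\gamma]$ for $\beta\le\alpha$. For each $(\xi,\gamma)$, it also gives the least such $\beta$ for which this set is fork-free, or says that there is none.

Put $V_t=[x[t],g[t]]$, and let $\beta_t$ be this least ordinal for $V_t$. Once defined, $\beta_t$ remains defined and never increases. For $t\ge1$, whenever $\beta_t$ takes a new value, output $q(D_{\beta_t}\cap V_t,g[0])$ with counter $\beta_t$. Otherwise, repeat the previous output.

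Each $(x,g)\in S$ lies in $D_\beta\setminus D_{\beta+1}$ for some $\beta\le\alpha$. Then $\beta_t$ is never below $\beta$ and eventually equals $\beta$. So the final conjecture comes from a fork-free set containing $(x,g)$, and is correct by lemma 5.2. ∎

## 6. Realizing all plays

We show next that, when the hypothesis of proposition 5.4 or 5.5 fails, every play can be carried out inside $S$.

**Definition 6.1.** A *$J$-realization* in $S$ assigns a binary string $\xi$ and a string $\gamma$ to each finite initial segment of a $J$-play. It also assigns a number to each such segment that ends in an opening move. For a $J$-play $\pi$, write $\xi_t,\gamma_t$ for the strings assigned to $\pi[t]$, and $d(k)$ for the number assigned to $\pi[k+1]$. We require the following for every $\pi$.

(R1) $\xi_t\subset\xi_{t+1}$ and $|\gamma_t|<|\gamma_{t+1}|$.

(R2) If move $t$ is an opening, then $|\gamma_t|\le d(t)<|\gamma_{t+1}|$.

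(R3) If move $t$ strikes $k$, then $\gamma_t$ and $\gamma_{t+1}$ first differ at $d(k)$. For all other moves, $\gamma_t\subset\gamma_{t+1}$.

(R4) Some point $(x_\pi,g_\pi)\in S$ lies in $[\xi_t,\gamma_t]$ for infinitely many $t$.

The point in (R4) is unique, and $x_\pi=\bigcup_t\xi_t$. A realization is a countable object, so it can be coded by an oracle.

**Lemma 6.2.** *Given $\pi$ and a realization, each of $f_\pi$ and $g_\pi$ is uniformly computable from the other.*

*Proof.* We claim that $t$ is true iff $\gamma_t\subset g_\pi$. Note that $d$ is strictly increasing on the opened positions, by (R1) and (R2).

Suppose $t$ is true. Any position $k$ struck from stage $t$ on satisfies $k\ge t$, so $d(k)\ge|\gamma_t|$. Hence all later $\gamma_s$ extend $\gamma_t$, and so does $g_\pi$.

Suppose $t$ is not true, and let $k$ be the least member of $L_t$ that is ever struck. All other positions struck from stage $t$ on exceed $k$. By (R3), the value at $d(k)<|\gamma_t|$ therefore changes exactly once along $\gamma_t,\gamma_{t+1},\dots$. So $\gamma_t\not\subset g_\pi$, proving the claim.

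Thus the true stages can be recognized from $g_\pi$. They can also be recognized from $f_\pi$, by checking that it vanishes on $L_t$. There are infinitely many of them, and
$$g_\pi=\bigcup_{t\text{ true}}\gamma_t,\qquad f_\pi=\bigcup_{t\text{ true}}f_t[t].\qquad∎$$

To build realizations, we need a way of keeping limits inside an analytic set. The pruning in the next lemma is standard; compare [23] and [14, theorem 1.1].

A *parametrization* for $T$ is a continuous map $\rho:C\to T$, with $C\subseteq\mathbb N^{\mathbb N}$ non-empty and closed. Its *pieces* are the non-empty sets $\rho(C\cap[u])$. Each piece comes with its defining string $u$, and to *refine* it is to pass to a piece whose string extends $u$.

**Lemma 6.3.** *Let $T$ be analytic and of rank $>m$. Then $T$ has a parametrization such that, if $m\ge1$, the set $T\cap\partial G$ has rank $>m-1$ for every piece $G$.*

*Proof.* Since $T\neq\emptyset$, there is a continuous surjection $\rho:\mathbb N^{\mathbb N}\to T$. This suffices if $m=0$.

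Otherwise, call $G$ *small* iff $T\cap\partial G$ has rank $\le m-1$. Call $u$ *negligible* iff $\rho([u])$ is covered by countably many small sets. Let $C$ be the complement of the union of the $[u]$ with $u$ negligible. Then $\rho(\mathbb N^{\mathbb N}\setminus C)$ is covered by countably many small sets. As $T$ is not, $C\ne\emptyset$. If $\rho(C\cap[u])$ is small, then $u$ is negligible, and so $C\cap[u]=\emptyset$. ∎

**Theorem 6.4.** *Let $J$ be standard and $S$ analytic. Then $S$ is $J$-learnable with advice, or there is a $J$-realization in $S$.*

*Proof. Case 1: $J$ is $[1,n]\mathbf{Ex}$ or $[1,n]\mathbf{Bc}$.* Use the corresponding $\partial$. By proposition 5.4, we may assume that $S$ has rank $>n$.

We define the realization by recursion on finite plays. At a stage $t$ of height $r$, we keep analytic sets $S_1,\dots,S_{r+1}$, with $S_i$ of rank $>n+1-i$. Each $S_i$ has a parametrization from lemma 6.3, taken with $m=n+1-i$, and a current piece $G_i$. We call $G_{r+1}$ the *top piece*. We maintain the following invariants.

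(I1) $S_1=S$, and $S_{i+1}=S_i\cap\partial G_i$ for $i\le r$.

(I2) $G_{r+1}\subseteq[\xi_t,\gamma_t]$.

(I3) Suppose $k$ is live with level $j$, $i\le r+1$, and no live position $\le k$ has level $i$. Then $d(k)$ is a $G_j$-fork of every point of $G_i$.

In (I3), necessarily $j<i$, and the case $i=r+1$ applies to every live $k$. By (I1),
$$G_{r+1}\subseteq\partial G_j\subseteq\overline{G_j}\qquad\text{for all }j\le r.\tag{6.1}$$

We will use the following consequence of the Baire category theorem, applied to $C\cap[u]$: a piece covered by countably many closed sets has a refinement inside one of them.

Initially, $\xi_0$ and $\gamma_0$ are empty, and $G_1$ is any piece for $S$. For each possible move at stage $t$, we first determine a new top piece and a point $z'$ in it.

*Pass.* Keep the top piece, and let $z'$ be any of its points.

*Open a level $j\le r$.* This occurs only for Bc. By (6.1), every point of the top piece has infinitely many $G_j$-forks, and so has one that is at least $|\gamma_t|$. By Baire category, refine the top piece so that a single $d(t)\ge|\gamma_t|$ is a $G_j$-fork of all its points. This gives (I3) for the new position, for which only $i=r+1$ is relevant. Choose any $z'$ in the refined piece.

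*Open level $r+1$.* Here $r<n$. Keep $G_{r+1}$, and put $S_{r+2}=S_{r+1}\cap\partial G_{r+1}$. This set is analytic and has the required rank by lemma 6.3. Parametrize it, and let $G_{r+2}$ be any piece.

The conditions imposed on points in (I2) and (I3) are closed, and $G_{r+2}\subseteq\overline{G_{r+1}}$. So $G_{r+2}$ inherits (I2), and inherits (I3) for the old positions. Each of its points has a $G_{r+1}$-fork. All such forks are at least $|\gamma_t|$, because both pieces lie in $[\xi_t,\gamma_t]$. By Baire category, refine $G_{r+2}$ so that a single $d(t)$ is a $G_{r+1}$-fork of all its points. Choose any $z'\in G_{r+2}$.

*Close or strike $k$, of level $i$.* Take any $z\in G_{r+1}$. For a closing, (6.1) gives $z\in\overline{G_i}$, so there is $z'\in G_i\cap[\xi_t,\gamma_t]$. For a strike, (I3) says that $d(k)$ is a $G_i$-fork of $z$. So there is $z'=(x',g')\in G_i$ such that $\xi_t\subset x'$ and $g'$ first differs from $\gamma_t$ at $d(k)$.

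In either case, discard all objects with index above $i$. The height is now $i-1$, and $G_i$ is the top piece. The surviving positions are exactly those that preceded the least live position of level $i$. For them, (I3) already held for $G_i$, and it is unchanged for smaller indices.

*Completing the move.* In all cases, write $z'=(x',g')$. Choose $\xi_{t+1}\subset x'$ and $\gamma_{t+1}\subset g'$ long enough for (R1) and (R2). Then (R3) holds by the choice of $z'$. By continuity, refine the top piece, with a strictly longer defining string, to one that contains $z'$ and lies in $[\xi_{t+1},\gamma_{t+1}]$. This establishes (I2). Refining the top piece preserves (I1) and (I3).

It remains to check (R4). Given a play, let $i=1+\liminf_t r_t$. From some stage on, $S_i$ and its parametrization $\rho:C\to S_i$ are fixed, and the defining string of $G_i$ is only ever extended. Moreover, $G_i$ is the top piece infinitely often, so that string is properly extended infinitely often. Its limit $y$ lies in the closed set $C$. The point $\rho(y)\in S_i\subseteq S$ belongs to all these pieces $G_i$. By (I2), it lies in $[\xi_t,\gamma_t]$ for infinitely many $t$.

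*Case 2: $J=\mathbf{Ex}_\alpha$.* By proposition 5.5, we may assume $D_{\alpha+1}\ne\emptyset$. We keep a point $z\in D_\beta\cap[\xi_t,\gamma_t]$, where $\beta$ is the latest label, and initially $\beta=\alpha+1$. Passing and closing leave $z$ unchanged.

At an opening with label $\beta'<\beta$, we have $z\in D_{\beta'+1}$. Hence $H=D_{\beta'}\cap[\xi_t,\gamma_t]$ is not fork-free. Replace $z$ by a point of $H$ that has an $H$-fork, and let $d(t)$ be that fork. Necessarily $d(t)\ge|\gamma_t|$.

If this position is struck at a later stage $s$, then $z$ has not changed in between. Use the fork to replace $z$ by a point $(x',g')\in H$ such that $\xi_s\subset x'$ and $g'$ first differs from $\gamma_s$ at $d(t)$.

After each move, take sufficiently long initial segments of the current point as the new strings. This gives (R1)–(R3). The labels decrease, so the point is eventually constant, which gives (R4). ∎

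*Proof of theorem 3.6.* The first assertion is theorem 4.2. Together with the robustness of $J$, it shows that (a) and (b) cannot both hold.

For each $h$, the set $T_h=\{(x,g)\mid g\in I^x(h)\}$ is analytic by (N1). Suppose every $T_h$ is $J$-learnable with some advice $Z_h$. If $A$ computes all the $Z_h$, then $I^A(h)\in J^{Z_h\oplus A}=J^A$ for all $h$. This is (a).

Otherwise, by theorem 6.4, some $T_h$ has a $J$-realization. Let $A$ compute it. By s-m-n, there is a one-to-one computable $s$ such that $\varphi^A_{s(e)}=x_\pi$ whenever $\pi=\varphi^A_e$ is a $J$-play. Since $g_\pi\in I^{x_\pi}(h)$, the assignment
$$e*f_\pi\ \longmapsto\ s(e)*g_\pi$$
maps $\mathcal O^A_J$ into $\mathcal U^A(h)$. Either tag effectively determines $e$, and hence, with $A$, the play $\pi$. By lemma 6.2, the assignment and its inverse are computed by $A$-operators. Thus $\mathcal O^A_J\le^A\mathcal U^A(h)$, and (N2) gives (b). ∎

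## 7. Consequences and limitations

In the next two corollaries, criteria are compared by inclusion on a cone, and learnability is also meant on a cone. For standard $J$, put
$$K_J^A=\{\mathcal S\subseteq\mathcal R^A\mid\mathcal S\le^A\mathcal O^A_J\}.$$

**Corollary 7.1.** *Let $J$ be standard.*

(a) *$K_J$ is the least natural robust criterion not contained in $J$.*

(b) *$J\cup K_J$ is the least natural robust criterion properly containing $J$.*

(c) *Any countably many natural robust criteria, none contained in $J$, have an intersection not contained in $J$.*

*Proof.* Regard a $K_J$-learner as a pair of operator indices. With oracle $x$, it learns those $g\in\mathcal R^x$ for which $\Theta(g)\in\mathcal O^x_J$ and $\hat\Theta(\Theta(g))=g$. This criterion is robust and arithmetical.

For (N2), let $x=\varphi^A_e$ and $\Theta(g)=a*f$. Send $e*g$ to $s(e,a)*f$, where $s$ is one-to-one and computable and $\varphi^A_{s(e,a)}=\varphi^x_a$. This reduces $\mathcal U^A(h)$ to $\mathcal O^A_J$.

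The union of two natural robust criteria is natural and robust, by interleaving their learners. All three claims now follow from theorem 3.6. ∎

Thus $\mathcal O_J$ is itself an epitomizer in the sense of [9], for the weakest criterion that escapes $J$.

**Corollary 7.2.** *Among natural robust criteria, the following hold.*

(a) *$\mathbf{Bc}$ is the greatest criterion that does not learn $\mathcal Inc$.*

(b) *A criterion that learns a set outside $[1,n]\mathbf{Ex}$ learns such a set that lies in $\mathbf{Bc}\cap[1,n+1]\mathbf{Ex}$.*

(c) *A criterion that learns a set outside $[1,n]\mathbf{Bc}$ learns such a set that lies in $[1,n+1]\mathbf{Ex}$.*

*Proof.* Combine theorem 3.6 with propositions 4.3 and 4.4. ∎

The existence of a co-epitomizer does depend on $J$.

**Proposition 7.3.** *The natural robust criterion $\mathbf{Bc}\cap[1,2]\mathbf{Ex}$ has no co-epitomizer.*

*Proof.* By theorem 4.2 and proposition 4.3, $\mathbf{Bc}$ and $[1,2]\mathbf{Ex}$ are incomparable relative to every oracle, as is known from [6]. On a cone, a co-epitomizer of their intersection would therefore be learnable under both, and so would lie in the intersection. ∎

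Finally, we show that the cone and (N2) are both needed. Without oracles, even countably many witnesses do not suffice.

**Theorem 7.4.** *Let $J$ be standard.*

(a) *For any $\mathcal B_0,\mathcal B_1,\ldots\subseteq\mathcal R^\emptyset$ outside $J^\emptyset$, there is a natural robust $I$ with $I^\emptyset\not\subseteq J^\emptyset$ such that no $\mathcal B_i$ is in $I^\emptyset$.*

(b) *There is a robust $I$ satisfying* (N1) *such that, for every $A$, $I^A\not\subseteq J^A$ and $\mathcal O^A_J\notin I^A$.*

*Proof.* Fix $A$ and countably many sets $\mathcal B_i\subseteq\mathcal R^A$ outside $J^A$. For $Y\subseteq\mathbb N$, let
$$\mathcal Q^A_Y=\{m*F\mid m\in\mathbb N,\ F\in\mathcal O^A_J,\text{ and the tag of }F\text{ is in }Y\}.$$

Distinct members of $\mathcal O^A_J$ have distinct tags. Every $J$-learner fails on infinitely many of them, since finitely many failures could be repaired by reading the tag. Thus, for each learner, the sets $Y$ such that it learns all members with tags in $Y$ form a nowhere dense subset of $2^{\mathbb N}$.

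Suppose a pair of operators reduces $\mathcal B_i$ to $\mathcal Q^A_{\mathbb N}$. Its image must involve infinitely many $F$, since otherwise $\mathcal B_i$ would be finitely learnable. So the sets $Y$ for which this pair reduces $\mathcal B_i$ to $\mathcal Q^A_Y$ also form a nowhere dense set.

By Baire category and the robustness of $J$, there is a $Y$ such that $\mathcal Q^A_Y\notin J^A$ and no $\mathcal B_i$ reduces to $\mathcal Q^A_Y$.

Regarding (a): Choose $Y$ for $A=\emptyset$, and let $I^x=\{\mathcal S\mid\mathcal S\le^x\mathcal Q^\emptyset_Y\}$, with pairs of operators as learners. Condition (N1) holds because $\mathcal Q^\emptyset_Y$ is countable, hence Borel. Condition (N2) holds because the tag $e$ can be absorbed into $m$.

Regarding (b): For each $A$, choose $Y(A)$ for the single set $\mathcal B_0=\mathcal O^A_J$. The nowhere dense sets above are uniformly arithmetical in $A$, so a finite extension construction that always takes the least suitable extension makes $Y(A)$ Borel in $A$. Put $I^A=\{\mathcal S\mid\mathcal S\le^A\mathcal Q^A_{Y(A)}\}$. ∎

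We leave open whether teams with bounded mind changes, and the criteria for learning languages from positive data, have co-epitomizers or finite families of sets that jointly play this role.
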